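# The limit geometry of generalized mean shift with triangular kernel profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean shift can be run with a non-Euclidean distance, as in median shift and Wasserstein median shift. With a triangular profile these algorithms are known to stop after finitely many steps. We ask which clusters they estimate. We prove that, as the sample grows and the bandwidth vanishes, the iterates follow a Riemannian gradient flow, even when the balls of the distance are polytopes. The metric of this flow is given by the Lutwak–Yang–Zhang ellipsoids of the infinitesimal balls. The data may lie on a lower-dimensional model that the iterates are free to leave, and only the dimension of that model enters the bandwidth condition. For full-dimensional data, two norms give the same limit clusters for all densities exactly when their ellipsoids are homothetic. In particular, Wasserstein median shift then has the limit clusters of classical mean shift on cumulated histograms. On lower-dimensional models this equivalence can fail.

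## 1 Introduction

Mean shift [7] clusters data points $x_1,\dots,x_N$ by moving each of them uphill on a kernel estimate
$$f(x)=\sum_i k\big(d(x,x_i)\big). \tag{1}$$
Classically, $d$ is a rescaled squared Euclidean distance. Razakarivony and Barrau [10], building on [6], allowed a general $d$ and showed that the iteration terminates when $k(u)=(1-u)_+$. Their theorem covers median shift [12], which uses the $L_1$ norm, and their Wasserstein median shift for histograms.

The purpose of changing the distance is to change the clusters, so one would like to know what the new clusters are. In the Euclidean case they approximate the basins of attraction of the gradient flow of the density [2, 3]. For another norm, a natural guess is steepest ascent relative to that norm, which for $L_1$ generically moves one coordinate at a time. This guess is wrong: the limit flow retains only a quadratic form and a volume from the distance. To our knowledge the question has not been studied, although the lack of a theoretical basis for mean shift on distributions is noted in [13].

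We make three contributions.

1. We identify the large-sample limit of generalized mean shift, for distances that need not be smooth, convex or symmetric, and for data that may lie on a submanifold.
2. We determine exactly when two norms give the same limit clusters.
3. We compute the limit of Wasserstein median shift and of other histogram methods.

Section 2 recalls the algorithm and the existing theory. Section 3 proves the main theorem and applies it. Section 4 works out examples in closed form.

## 2 An overview of the existing theory

### 2.1 The generalized algorithm

Let $D\ge0$ be a dissimilarity on a state space $\mathcal X$. Fix $r\ge1$, let $h$ be the bandwidth, and put $d=(D/h)^r$. The active set of $x$ is $C(x)=\{i: d(x,x_i)<1\}$, and the iteration is
$$\hat x_{n+1}\in\operatorname*{argmin}_{y\in\mathcal X}\sum_{i\in C(\hat x_n)}d(y,x_i). \tag{2}$$
We assume that minimizers exist. The Euclidean distance with $r=2$ gives classical flat-window mean shift. The $L_1$ distance with $r=1$ gives median shift.

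With $m$ the dimension of the data, define
$$f_N(x)=\frac1{Nh^m}\sum_i\big(1-d(x,x_i)\big)_+,$$
$$S_N(x,y)=\frac1{Nh^m}\sum_{i\in C(x)}\big(d(x,x_i)-d(y,x_i)\big),\qquad R_N(x,y)=\frac1{Nh^m}\sum_{i\in C(x)\triangle C(y)}\big|1-d(y,x_i)\big|.$$
Separating the indices that enter and leave the active set gives
$$f_N(y)-f_N(x)=S_N(x,y)+R_N(x,y). \tag{3}$$
Step (2) maximizes $S_N(\hat x_n,\cdot)$, so $f_N(\hat x_n)$ is nondecreasing.

**Bibliographic remark.** Identity (3) is the decomposition used in [10, Proposition 3], where only the signs of its terms matter. We use their size: (2) maximizes $f_N-R_N(\hat x_n,\cdot)$, and $R_N$ will act as a squared distance. Passing to the limit through an energy inequality is De Giorgi's method for gradient flows [1, 11]. A comparable variational reading of a thresholding scheme appears in [5].

### 2.2 Large-sample results

Fukunaga and Hostetler [7] found that the Euclidean step in $\mathbb R^q$ is approximately $h^2\nabla\log p/(q+2)$, where $p$ is the density. Arias-Castro, Mason and Pelletier [2] proved consistency of estimated gradient lines. Arias-Castro and Qiao proved consistency of mean shift and other hill-climbing methods [3], and recently a limit law for estimated gradient lines [4]. These theorems concern the Euclidean gradient of a smooth estimate of a Lebesgue density. The table situates our result.

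| Distance | Termination of (2) | Limit, full-dimensional data | Limit, data on a submanifold |
|---|---|---|---|
| Euclidean | see [10] | [2, 3, 4] (smooth estimates) | Theorem 1 |
| Arbitrary norm | [10] | Theorem 1 | Theorem 1, under (A4) |
| Infinitesimally a norm | [10] | Theorem 1, under (A4) | Theorem 1, under (A4) |

## 3 The limit flow

### 3.1 Main result

We identify a part of $\mathcal X$, through coordinates, with an open set $\Omega\subset\mathbb R^q=\mathbb R^m\times\mathbb R^{q-m}$, where $1\le m\le q$. We regard $\mathbb R^m$ as the subspace $\mathbb R^m\times\{0\}$ and call $M=\Omega\cap\mathbb R^m$ the *model*. The coordinates may be curved, so $M$ need not be flat for $D$. We write $|\cdot|$ for the Euclidean norm of the coordinates, and we assume the following.

**(A1)** The data are i.i.d. The restriction of their law to $\Omega$ is carried by $M$, where it has a positive $C^1$ density $p$.

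**(A2)** For each compact $K\subset\Omega$ there are $L,h_0>0$ with this property: if $x\in K$, $z\in\mathcal X$ and $\min(D(x,z),D(z,x))<h\le h_0$, then $z\in\Omega$ and $|z-x|\le Lh$.

**(A3)** The function $F(x,u,t)=D(x,x+tu)/t$ has a locally Lipschitz extension to $t\geq 0$, and $\|u\|_x=F(x,u,0)$ is a norm on $\mathbb R^q$.

**(A4)** For every $s\in M$ and almost every $u\in\mathbb R^m$, there is a linear form $\Lambda$ such that
$$F(x',u',t)-F(x'',u'',t)=\Lambda(x'-x'',u'-u'')+o(|x'-x''|+|u'-u''|)$$
as $(x',u'),(x'',u'')\to(s,u)$ and $t\to0$.

Property (A4) is called strict differentiability. A convex function has it wherever it is differentiable. Hence, when $m=q$, every norm satisfies (A2)–(A4).

**Definition 1 (Limit geometry).** For $s\in M$, let $B_s=\{u\in\mathbb R^m:\|u\|_s<1\}$ and let $V(s)$ be its volume. Let $\nu_s(u)$ be the gradient of the restriction of $\|\cdot\|_s$ to $\mathbb R^m$. Set
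$$G(s)=\frac m{V(s)}\int_{B_s}\nu_s(u)\nu_s(u)^{\top}du,\qquad v=\frac1{m+r}\,G^{-1}\nabla\log(pV). \tag{4}$$

The matrix $G(s)$ is positive definite, because a norm is not constant along any direction. The set $\{u:u^\top G(s)u\le1\}$ is the ellipsoid $\Gamma_{-2}B_s$ of Lutwak, Yang and Zhang [8]. Up to a constant, $pV$ is the density of the data relative to Busemann's volume $ds/V(s)$. For other ways of attaching a Riemannian metric to a field of norms, see [9].

Lemma 2 will show that $v$ is well defined and continuous. Let $\gamma_s$ solve $\gamma'=v(\gamma)$ with $\gamma(0)=s$. A *mode* is a strict local maximum $s^*$ of $pV$. Its *basin* is the set of $s$ such that $\gamma_s(t)\to s^*$ as $t\to\infty$.

**Theorem 1.** *Assume (A1)–(A4) and that $v$ is locally Lipschitz. Let $h=h_N\to0$ with $Nh^{m+2}/\log N\to\infty$. Almost surely, the following hold uniformly over the starting point $\hat x_0=s$ in a compact set $K_0\subset M$ and over all choices of minimizers in (2).*

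*(i) If $\gamma_s$ exists in $M$ on $[0,T]$ for every $s\in K_0$, then*
$$\max_{nh^2\le T}|\hat x_n-\gamma_s(nh^2)|\to0.$$

*(ii) If $K_0$ lies in the basin of a mode $s^*$, then*
$$\sup_{n\ge0}|\hat x_n-\gamma_s(nh^2)|\to0.$$

When the chosen minimizer depends only on the active set, the sequence is eventually constant [10, Theorem 1]. By (ii), its end point tends to $s^*$. Suppose that the basins carry the whole data law. Exhausting them by compact sets and using the law of large numbers, we obtain consistency of the clustering: for each $\varepsilon>0$, the proportion of data points that end farther than $\varepsilon$ from the mode of their basin tends to zero.

We now prove the theorem through four lemmas. Throughout, $K\subset M$ is compact and estimates are uniform in $s\in K$. Write $f_h,S_h,R_h$ for the expectations of $f_N,S_N,R_N$. They also satisfy (3). Put
$$f_0(s)=p(s)\int_{\mathbb R^m}(1-\|u\|_s^r)_+du=\frac r{m+r}p(s)V(s),\qquad H=rpVG,$$
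so that $v=H^{-1}\nabla f_0$.

For $\theta$ in the Euclidean unit sphere of $\mathbb R^m$, let $\rho(\theta)=1/\|\theta\|_s$. On functions of $\theta$ we use the Hilbert norm
$$[g]_s^2=rp(s)\int g^2\rho^{m-2}d\theta ,$$
where $d\theta$ is counting measure if $m=1$. Polar coordinates give
$$[\rho\,\nu_s\cdot w]_s^2=w^\top H(s)w\qquad(w\in\mathbb R^m). \tag{5}$$

The first lemma shows that $R_h$ is nearly a squared Hilbert distance between windows.

**Lemma 1.** *There is $\delta_0>0$ such that the following hold for $h\le\delta_0$ and $a,b\in\mathbb R^q$ with $|a|,|b|\le\delta\le\delta_0$. The window $\{z\in M:D(s+ha,z)<h\}$ has the form $\{s+ht\theta:0\le t<\rho_a(\theta)\}$, where*
$$\rho_a=\rho+O(\delta+h),\qquad \rho_b-\rho_a=O(|b-a|).$$
*Moreover,*
$$R_h(s+ha,s+hb)=\tfrac12\big(1+O(\delta+h)\big)[\rho_b-\rho_a]_s^2, \tag{6}$$
*and $\mathbb P(|d(s+ha,x_1)-1|\le\tau)=O(\tau h^m)$ for $\tau\le1/2$.*

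*Proof.* By (A2), only bounded values of $t$ matter. By (A3),
$$A_a(t):=D(s+ha,s+ht\theta)/h=F(s+ha,t\theta-a,h)=t/\rho+O(\delta+h).$$
Take $t,t'\ge\rho/4$ and put $\lambda=t/t'$. We have
$$t\theta-a=\lambda(t'\theta-a)+(\lambda-1)a,\qquad F(x,\lambda u,h)=\lambda F(x,u,\lambda h).$$
The Lipschitz property therefore gives $A_a(t)=\lambda A_a(t')+O(|\lambda-1|(\delta+h))$. Thus
$$A_a(t)-A_a(t')=\big(1/\rho+O(\delta+h)\big)(t-t'). \tag{7}$$
So $A_a$ crosses the level 1 exactly once, at a point $\rho_a=\rho+O(\delta+h)$. The bound on $\rho_b-\rho_a$ follows from (7) and $A_b-A_a=O(|b-a|)$. The probability bound follows from (7) in polar coordinates.

Finally, $R_h$ is the integral of $|1-A_b(t)^r|\,p(s+ht\theta)\,t^{m-1}$ over $\theta$ and over $t$ between $\rho_a$ and $\rho_b$. By (7), this integrand equals $(1+O(\delta+h))\,rp(s)\rho^{m-2}|t-\rho_b|$. Integrating in $t$ proves (6). ∎

Next we translate a window along the model. This is where the ellipsoid appears.

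**Lemma 2.** *$H$ is continuous and $f_0$ is $C^1$. As $(a,w,h)\to0$, with $a\in\mathbb R^q$ and $w\in\mathbb R^m$,*
$$[\rho_{a+w}-\rho_a]_s^2=w^\top H(s)w+o(|w|^2), \tag{8}$$
$$f_h(s+ha+hw)-f_h(s+ha)=h\,w\cdot\nabla f_0(s)+o(h|w|). \tag{9}$$

*Proof.* If $s_j\to s$, then (A4) with $t=0$ gives $\nu_{s_j}\to\nu_s$ almost everywhere. By dominated convergence, $H$ is continuous.

By compactness, it suffices to prove the expansions along sequences whose base points converge to some $s$ and for which $w/|w|\to e$. The scaling identity for $F$ shows that the set of $u$ satisfying (A4) is a cone. Hence (A4) holds at $u=\rho(\theta)\theta$ for almost every $\theta$.

For such $\theta$, subtract the equations $A_{a+w}(\rho_{a+w})=1$ and $A_a(\rho_a)=1$. The first arguments of $F$ differ by $hw=o(|w|)$, and $\rho_{a+w}-\rho_a=O(|w|)$. We obtain
$$\nu_s(\theta)\cdot\big((\rho_{a+w}-\rho_a)\theta-w\big)=o(|w|).$$
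Euler's identity gives $\nu_s(\theta)\cdot\theta=1/\rho$. Therefore $(\rho_{a+w}-\rho_a)/|w|\to\rho\,\nu_s\cdot e$. Dominated convergence and (5) give (8).

For (9), write a point as $(\sigma,h\eta)$ with $\sigma\in\mathbb R^m$. Then
$$f_h(\sigma,h\eta)=\int_{\mathbb R^m}\Big(1-F\big((\sigma,h\eta),(u,-\eta),h\big)^r\Big)_+p(\sigma+hu)\,du. \tag{10}$$
The integrand has bounded support and is uniformly Lipschitz in $\sigma$. Consider its difference quotients between two values of $\sigma$ tending to $s$, with limiting direction $e$, while $(\eta,h)\to0$. By (A4), for almost every $u$ they converge to $e\cdot\nabla_s\big((1-\|u\|_s^r)_+p(s)\big)$. Dominated convergence lets us integrate this limit.

Taking $h=0$ and $\eta=0$ in this argument shows that $f_0$ is strictly differentiable everywhere, hence $C^1$, and identifies the integrated limit as $e\cdot\nabla f_0(s)$. The general case is then (9). ∎

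The third lemma controls the sampling error.

**Lemma 3.** *Almost surely, for every fixed $L$, uniformly over $x=(s,h\eta)$ with $s\in K$ and $|\eta|\le\delta_0$, and over $|y-x|\le Lh$,*
$$f_N(x)=f_h(x)+o(1),\qquad S_N(x,y)=S_h(x,y)+o(|y-x|+h^2),$$
$$R_N(x,y)\ge(1-o(1))R_h(x,y)-o(h^2).$$

*Proof.* Fix $\varepsilon>0$ and a pair $(x,y)$. The summands in the three sums vanish unless $x_i\in M$ lies within $O(h)$ of $x$, an event of probability $O(h^m)$. All summands are $O(1)$, and those of $S_N$ are $O(|y-x|/h)$. Those of $R_N$ are nonnegative, so their second moment is $O(h^mR_h)$. By Bernstein's inequality, the bounds
$$|f_N-f_h|\le\varepsilon,\qquad |S_N-S_h|\le\varepsilon|y-x|,\qquad R_N\ge(1-\varepsilon)R_h-\varepsilon h^2$$
fail with probability $O(e^{-cNh^{m+2}})$, where $c>0$ depends on $\varepsilon$.

Let $\kappa$ be a large constant. With the same failure probability, $O(Nh^m)$ data points lie within $\kappa h$ of $x$, and at most $\varepsilon Nh^{m+2}$ satisfy $|d(x,x_i)-1|\le\kappa h^3$. Indeed, the latter count has mean $O(Nh^{m+3})$ by Lemma 1.

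Take an $h^4$-net of the admissible pairs. Its size is polynomial in $N$. By Borel–Cantelli, all these bounds eventually hold throughout the net.

Moving from a net pair to a pair within $h^4$ changes each relevant value of $d$ by $O(h^3)$. Membership in $C(x)$ changes only for points in the thin shell just counted. Thus $f_N(x)$, $f_N(y)$ and $S_N$ change by $O(h^3+\varepsilon h^2)$. So does $R_N$, by (3). Their expectations change by $O(h^3)$. Letting $\varepsilon$ decrease to zero along a sequence finishes the proof. ∎

From now on we work on the event where Lemma 3 holds for a countable exhaustion of $M$ by compact sets. Write $\hat x_n=(s_n,h\eta_n)$. The iterates can leave the model, so we must show that they stay close to it.

**Lemma 4.** *Uniformly over trajectories started in $K$, and over $n$ such that $s_0,\dots,s_n\in K$, we have $\hat x_{n+1}\in\Omega$ for large $N$, and*
$$\eta_{n+1}=o(1),\qquad|\hat x_{n+1}-\hat x_n|=o(h).$$

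*Proof.* Define the continuous function
$$\varphi(s,\eta)=\frac{p(s)}{f_0(s)}\int_{\mathbb R^m}\big(1-\|(u,-\eta)\|_s^r\big)_+du .$$
Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\varphi$ is log-concave in $\eta$. Likewise, the volume of $\{u:\|(u,-\eta)\|_s<t\}$ is even and log-concave in $\eta$, hence largest at $\eta=0$. For $\eta\neq0$ this volume vanishes when $t$ is small. Integrating over levels gives $\varphi(s,\eta)<1=\varphi(s,0)$ for $\eta\ne0$. Also, $\varphi$ vanishes for large $\eta$. So, for $s$ in a compact set, the condition $\varphi\ge\alpha$ forces $\eta\to0$ as $\alpha\uparrow1$.

Fix $\alpha\in(0,1)$ close enough to 1 that it forces $|\eta|\le\delta_0$ on $K$. Along any sequence $N\to\infty$, take points $x=(\sigma,h\eta)$ with $\sigma\in K$ and $\varphi(\sigma,\eta)\ge\alpha$, and successors $y$ under (2).

By (10) and Lemma 3, $f_N(x)>0$ eventually, so $C(x)$ is nonempty. Minimality of $y$ then gives $d(y,x_i)<1$ for some $i\in C(x)$. Applying (A2) twice, we get $y=x+hb$ with $b$ bounded. Pass to a subsequence on which $(\sigma,\eta,b)\to(\bar s,\bar\eta,\bar b)$, and write $\bar b=(\bar w,\bar\zeta)$.

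The convex function $u\mapsto\|(u,-\bar\eta)\|_{\bar s}$ has minimum less than 1, so its level set at 1 is null. By Lemma 3 and dominated convergence, $S_N(x,x+h(w,\zeta))$ converges locally uniformly to
$$S_\infty(w,\zeta)=f_0(\bar s)\big(\varphi(\bar s,\bar\eta+\zeta)-\varphi(\bar s,\bar\eta)\big)-R_\infty(w,\zeta).$$
Here $R_\infty$ is the integral of $p(\bar s)\,\big|1-\|(u-w,-\bar\eta-\zeta)\|_{\bar s}^r\big|$ over the symmetric difference of the two limiting windows. As $(w,\zeta)\to0$, the volume of that set tends to zero and the integrand on it is $O(|w|+|\zeta|)$. Hence $R_\infty=o(|w|+|\zeta|)$.

The point $\bar b$ maximizes $S_\infty$. There are two cases.

- If $\bar\eta\ne0$, log-concavity gives $\varphi(\bar s,(1-\tau)\bar\eta)\ge\varphi(\bar s,\bar\eta)^{1-\tau}$. Thus $S_\infty(0,-\tau\bar\eta)>0$ for small $\tau>0$. It follows that $S_\infty(\bar b)>0$, and so $\varphi(\bar s,\bar\eta+\bar\zeta)>\alpha$.
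- If $\bar\eta=0$, then $S_\infty(\bar b)\ge0$ forces $\bar\zeta=0$ and $R_\infty(\bar w,0)=0$. Hence $\bar b=0$, and $\varphi(\bar s,\bar\eta+\bar\zeta)=1>\alpha$.

Since the sequence was arbitrary, for large $N$ a step from a point with $\sigma\in K$ preserves the condition $\varphi\ge\alpha$. This condition holds at $\hat x_0$, and $\alpha$ can be arbitrarily close to 1. This proves $\eta_{n+1}=o(1)$. Consequently only the second case occurs for limits of iterates, which gives the bound on the steps. ∎

*Proof of Theorem 1(i).* Let $\Gamma=\{\gamma_s(t):s\in K_0,\ 0\le t\le T\}$. Choose $c>0$ so that the closed $2c$-neighborhood $K$ of $\Gamma$ in $\mathbb R^m$ lies in $M$. Let $n^*\le T/h^2$ be the largest integer such that $s_0,\dots,s_{n^*}$ are all within $c$ of $\Gamma$, and put $t^*=n^*h^2$. We bound both terms of (3) from below.

*The terms $S_N$.* Compare $\hat x_{n+1}$ with the competitor $\hat x_n+h^2v(s_n)$. Apply (6), (8), (9) and Lemma 3 with $a=(0,\eta_n)$ and $w=hv(s_n)$. Since $\nabla f_0=Hv$, we get
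$$S_N(\hat x_n,\hat x_{n+1})\ge h^2\big(v\cdot\nabla f_0-\tfrac12v^\top Hv\big)(s_n)-o(h^2)=\tfrac{h^2}2(v^\top Hv)(s_n)-o(h^2). \tag{11}$$

*The terms $R_N$.* Fix $\varepsilon\in(0,1/2)$, and then a small $\delta>0$. Cut $[0,n^*]$ into consecutive blocks, ending each block as soon as $s_n$ is at least $\delta h$ away from its value at the start of the block. The last block may be incomplete.

Consider a complete block of $\ell$ steps, during which $s_n$ goes from $\sigma$ to $\sigma+hw$. By Lemma 4, $|w|=\delta+o(1)$, and all iterates in the block have the form $\sigma+ha_n$ with $|a_n|\le2\delta$. The first $a_n$ is $o(1)$ and the last is $w+o(1)$. By Cauchy–Schwarz and the Lipschitz bound in Lemma 1,
$$\sum_{\text{block}}[\rho_{a_{n+1}}-\rho_{a_n}]_\sigma^2\ge\frac1\ell\big([\rho_w-\rho_0]_\sigma-o(1)\big)^2 .$$
Using (6) and (8), for $\delta$ small enough and then $N$ large, we obtain
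$$\sum_{\text{block}}R_h(\hat x_n,\hat x_{n+1})\ge\frac{1-\varepsilon/2}{2\ell}\,w^\top H(\sigma)w. \tag{12}$$

Define a continuous path $\xi$ on $[0,t^*]$, starting at $s$. It satisfies $\xi(nh^2)=s_n$ at the ends of complete blocks, is affine on each such block, and is constant on the incomplete one. Then $|\xi(t)-s_n|=O(h)$ whenever $|t-nh^2|\le h^2$. On the block above, $\xi'=w/(\ell h)$ for a duration $\ell h^2$. So $w^\top H(\sigma)w/\ell$ is the integral of $\xi'^\top H(\sigma)\xi'$ over the block.

*The energy inequality.* Write $|u|_H^2=u^\top H(\xi(t))u$. By (10) and Lemmas 3 and 4, $f_N(\hat x_n)=f_0(s_n)+o(1)$. Sum (3) over the at most $T/h^2$ steps, and use (11), (12), Lemma 3 and the uniform continuity of $H$ and $v$. This gives
$$f_0(\xi(t^*))-f_0(\xi(0))\ge\frac12\int_0^{t^*}|v(\xi)|_H^2\,dt+\frac{1-\varepsilon}2\int_0^{t^*}|\xi'|_H^2\,dt-o(1).$$
The left side is bounded, so $\int|\xi'|_H^2$ is bounded independently of $\varepsilon$. By the chain rule, the left side also equals $\int v(\xi)^\top H(\xi)\xi'\,dt$. Completing the square yields
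$$\int_0^{t^*}|\xi'-v(\xi)|_H^2\,dt\le O(\varepsilon)+o(1).$$
Gronwall's inequality now gives $\sup_{t\le t^*}|\xi(t)-\gamma_s(t)|\le O(\sqrt\varepsilon)+o(1)$.

As $\varepsilon$ is arbitrary, $\max_{n\le n^*}|\hat x_n-\gamma_s(nh^2)|\to0$. By Lemma 4, $s_{n^*+1}$ is then also within $c$ of $\Gamma$ for large $N$. Hence $n^*=\lfloor T/h^2\rfloor$, which proves (i). ∎

*Proof of Theorem 1(ii).* Take $\varepsilon$ so small that the closed ball of radius $2\varepsilon$ about $s^*$ in $\mathbb R^m$ lies in $M$, and that $s^*$ is the only maximizer of $f_0$ on it. Put
$$\beta=f_0(s^*)-\max_{\varepsilon\le|s-s^*|\le2\varepsilon}f_0(s)>0,\qquad U=\{s:|s-s^*|<\varepsilon,\ f_0(s)>f_0(s^*)-\beta/2\}.$$
The open set $U$ is forward invariant under the flow. By compactness there is $T$ such that $\gamma_s(t)\in U$ for all $s\in K_0$ and $t\ge T$. By (i), $s_{n_1}\in U$ for $n_1=\lceil T/h^2\rceil$ and large $N$.

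Enlarge $K$ to contain the ball. While $s_n$ stays in $K$, the steps are $o(h)$ and $f_0(s_n)=f_N(\hat x_n)+o(1)$. Since $f_N(\hat x_n)$ is nondecreasing, $s_n$ cannot enter the annulus $\varepsilon\le|s-s^*|\le2\varepsilon$ after time $n_1$, and it cannot jump over it. Hence $|\hat x_n-\gamma_s(nh^2)|\le2\varepsilon+o(1)$ for all $n\ge n_1$. Together with (i), this proves (ii). ∎

### 3.2 Application 1: Median shift and other norms

Let $D$ be given by a norm on $\mathbb R^q$, let $m=q$, and let $p$ be positive and $C^2$ on an open set $M$. Then $V$ and $G$ are constant, and Theorem 1 applies with
$$v=\frac{G^{-1}\nabla\log p}{q+r}.$$
Up to a change of speed, this is the flow of classical mean shift for the Euclidean norm $\sqrt{u^\top Gu}$.

For the $L_1$ norm, $\nu(u)$ is the vector of signs of $u$. These signs are independent and symmetric when $u$ is uniform in the unit ball, so $G=qI$. Median shift therefore follows
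$$\gamma'=\frac{\nabla\log p(\gamma)}{q(q+1)}, \tag{13}$$
whose trajectories are the ordinary gradient lines. In general, the shape of the ellipsoid is exactly what the limit clusters retain of the norm.

**Proposition 1.** *Two norms give the same basins, up to null sets, for every smooth positive density on $M$ if and only if their matrices $G_1,G_2$ are proportional.*

*Proof.* Proportional matrices give the same flow lines. Suppose that they are not proportional. Choose affine coordinates in which $G_1$ is scalar and $M$ contains the Euclidean ball of radius 3 about the origin. Choose a unit vector $e$ that is not an eigenvector of $G_2$, and take
$$p(x)\propto \exp(-|x|^2/2)\cosh(2e\cdot x).$$
Under the first flow, points near the origin on opposite sides of $e^\perp$ go to two different modes.

On $e^\perp$ we have $\nabla\log p(x)=-x$. By the choice of $e$, there are arbitrarily small $x\in e^\perp$ with $e\cdot G_2^{-1}x\ne0$. The second flow crosses $e^\perp$ transversally at such points. It thus carries an open subset of one basin of the first flow into the other. Since a flow preserves its own basins and preserves null sets, the two families of basins cannot agree almost everywhere. ∎

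### 3.3 Application 2: Wasserstein median shift

Represent a normalized histogram with $q+1$ bins by its cumulated sums $z=(z_1,\dots,z_q)$. The Wasserstein, Cramér and Kolmogorov distances are given by the $L_1$, $L_2$ and $L_\infty$ norms in these coordinates. Wasserstein median shift is median shift on $z$ [10].

**Proposition 2.** *Suppose that the histograms have a positive $C^2$ density on an open subset of the simplex.*

*(i) Wasserstein median shift follows (13) in the coordinates $z$. The Wasserstein, Kolmogorov and Cramér distances give the same basins.*

*(ii) Total variation gives the same basins as the Euclidean distance between raw histograms.*

*(iii) For equally spaced bins on a circle, the Wasserstein distance gives the same basins as Watson's quadratic form $\sum_{j=1}^{q+1}(z_j-\bar z)^2$. Here $z_j$ are the cumulated sums of the difference of two histograms, and $\bar z$ is their average.*

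*(iv) For any ground metric on the bins, let $U$ be uniform in the unit ball of the Wasserstein-1 norm, and let $\psi_U$ be its optimal Kantorovich potential, normalized to vanish at the first bin. The basins are those of the maximum mean discrepancy with kernel $\mathbb E[\psi_U(j)\psi_U(j')]$.*

*Proof.* (i) We have $G=qI$ for $L_1$ and $G=I$ for $L_2$. For $L_\infty$, the gradient $\nu$ is uniform on the signed coordinate vectors, so again $G=I$.

(ii) By (4), the form $G$ is invariant under linear isometries of the norm. Total variation is invariant under permutations of the bins. On vectors of sum zero, a permutation-invariant quadratic form is a multiple of the Euclidean one.

(iii) The flows on a cycle that realize a given difference of histograms have edge values $z_j-c$, with $c\in\mathbb R$. The norm is therefore $\min_c\sum_j|z_j-c|$, on $\mathbb R^{q+1}$ modulo constants. It is invariant under permutations of the $z_j$, and the argument of (ii) applies.

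(iv) By Kantorovich duality, $\|u\|=\max_\psi\sum_j\psi(j)u_j$ over 1-Lipschitz $\psi$. The gradient at almost every $U$ is the maximizer $\psi_U$. So the form (4) is $u\mapsto q\,\mathbb E\big(\sum_j\psi_U(j)u_j\big)^2$, which is $q$ times the stated squared discrepancy. ∎

Histograms often depend on only a few parameters. The theorem also covers this case, without any change to the algorithm.

**Proposition 3.** *Let the cumulated histograms be $Z(s)$, where $Z$ is a smooth embedding of an open convex set $\Theta\subset\mathbb R^m$ and $s$ has density $p$. Let $M\subset\Theta$ be an open set on which $p$ is positive and $C^2$, and on which none of $\nabla Z_1,\dots,\nabla Z_q$ vanishes. Then Theorem 1 applies to Wasserstein median shift, with $r=1$ and*
$$\|u\|_s=\sum_{j=1}^q|\nabla Z_j(s)\cdot u|\qquad(u\in\mathbb R^m).$$

*Proof.* Since $\Theta$ is contractible, the normal bundle of $Z$ is trivial. The tubular neighborhood theorem extends $Z$ to a diffeomorphism $\Psi$ defined near $\Theta\times\{0\}$, and we restrict it to the part above $M$. In these coordinates (A1) and (A2) hold. For small $t$,
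$$F(x,u,t)=\Big\|\int_0^1\Psi'(x+\tau tu)\,u\,d\tau\Big\|_1 .$$
The map inside the norm is smooth, which gives (A3). At $(s,u,0)$ it equals $(\nabla Z_j(s)\cdot u)_j$. For almost every $u\in\mathbb R^m$ this vector has no zero coordinate, which gives (A4).

In polar coordinates, $\nabla V$ and $VG$ are integrals over the sphere of expressions that are locally Lipschitz in $s$, apart from factors $\operatorname{sign}(\nabla Z_j(s)\cdot\theta)$. When $s$ moves by $\varepsilon$, these signs change on a set of measure $O(\varepsilon)$. Hence $v$ is locally Lipschitz. ∎

The bandwidth condition is thus $Nh^{m+2}/\log N\to\infty$ for any fixed number of bins, although the coordinatewise median need not belong to the model.

## 4 Examples

The first two examples show that Proposition 2(i) needs full-dimensional data. The third uses an asymmetric dissimilarity.

**A flat model: same modes, different metrics.** Take four bins and
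$$Z(s)=z^\circ+\big(s_1,\ s_2,\ \lambda(s_1+s_2)\big),$$
with $\lambda>0$, $z^\circ$ interior to the simplex, and $s$ small. The Wasserstein ball $B_s$ is a fixed hexagon. It splits into three pairs of opposite triangles, on each of which $\nu$ is constant:

| $\pm\nu$ | Area of each triangle |
|---|---|
| $(1+\lambda,\ 1+\lambda)$ | $1/(2(1+\lambda)^2)$ |
| $(1+\lambda,\ \lambda-1)$ | $1/(4(1+\lambda))$ |
| $(\lambda-1,\ 1+\lambda)$ | $1/(4(1+\lambda))$ |

With $J$ the $2\times2$ matrix of ones, formula (4) gives
$$G_{\text{Wasserstein}}\propto I+\tfrac12(\lambda+\lambda^2)J,\qquad G_{\text{Cramér}}=I+\lambda^2J.$$
Both volumes are constant, so the two methods have the same modes. For $\lambda\neq1$ the matrices are not proportional, and the proof of Proposition 1 provides a density for which the basins differ.

**A curved model: different modes.** When $m=1$, the function $pV$ equals $2p/\|Z'\|_1$ for the Wasserstein distance and $2p/\|Z'\|_2$ for the Cramér distance. If $\|Z'\|_1/\|Z'\|_2$ has nonzero derivative at a mode of one method, that point is not even critical for the other.

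**Sample-dependent bandwidths.** This extension is suggested in the conclusion of [10]. Its direct form is $D(x,x_i)=\|x-x_i\|/\omega(x_i)$, with $\omega$ positive, bounded and $C^2$. For $m=q$ and $p$ of class $C^2$, the assumptions hold and $V\propto\omega^q$. The algorithm therefore climbs $p\,\omega^q$. In a region where $\omega=p^{-\beta}$, it climbs the density if $\beta<1/q$ and descends it if $\beta>1/q$.

## 5 Conclusion and perspectives

In the large-sample limit, generalized mean shift climbs the Busemann density of the data in the Lutwak–Yang–Zhang metric of the chosen distance. For full-dimensional histogram data, the limit clusters of Wasserstein median shift differ from those of classical mean shift only through the passage to cumulated histograms. On lower-dimensional models, the $L_1$ norm has a further effect, and it can change both the modes and the boundaries between basins.

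Our results keep the number of bins fixed and give no rate of convergence. We have not shown that the bandwidth condition is necessary. These questions, and the behavior near critical points of a coordinate $Z_j$, are left for further work.
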